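\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\supp}{\operatorname{supp}}

\title[QND: a criterion for local asymptotic mixed normality]{Quantum Non Demolition Measurements with arbitrary spectrum:\\ a criterion for local asymptotic mixed normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The outcomes of a repeated Quantum Non Demolition measurement follow a mixture of multinomial laws, weighted by the spectral measure of the measured observable. Benoist, Gamboa and Pellegrini proved that finite identifiable mixtures are locally asymptotically mixed normal. We give a necessary and sufficient condition for this property, in terms of tangent measures, for an arbitrary mixing measure and with no identifiability assumption. The condition holds at almost every parameter for rectifiable mixtures, and it can fail at every parameter for an identifiable mixture with Cantor spectrum. Under a separation assumption, the maximum likelihood estimator is efficient whenever the condition holds.
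\end{abstract}

\maketitle

\section{Introduction}
In a Quantum Non Demolition (QND) measurement, an observable of a quantum system is read through a sequence of probes whose interaction with the system preserves that observable. The photon counting experiment \cite{guerlin} is the standard example. Given the value $\alpha$ of the observable, the outcomes are i.i.d., and $\alpha$ is distributed according to the spectral measure $q$ of the initial state \cite{bbb,bcffs}. An unknown parameter $\theta$ of the interaction must therefore be inferred from a single realization of a mixture of i.i.d.\ sequences.

Benoist, Gamboa and Pellegrini \cite{bgp} established local asymptotic mixed normality (LAMN) for this model when $\alpha$ takes finitely many values and the pair $(\alpha,\theta)$ is identifiable. They also proved that the maximum likelihood estimator is efficient. Their argument uses the fact that all components but one have exponentially small likelihood. This is no longer true for photon number without a cutoff, or for an observable with continuous spectrum. There, infinitely many components may lie within distance $n^{-1/2}$ of the true one, for every sample size $n$.

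In this paper we determine exactly when LAMN holds. We keep the positivity and differentiability hypotheses of \cite[Theorem 1]{bgp} and drop all the others. We magnify the mixture by $\sqrt n$ around the true component, and we express every limit of the likelihood ratio through the resulting tangent measures. Our main result, Theorem \ref{thm:main}, says that LAMN is equivalent to a splitting property. The derivative in $\theta$ must be the sum of a direction along which the tangent measure is translation invariant and a direction orthogonal to its support. The second term must be determined by the true multinomial law and the tangent measure. Its Gram matrix is the random Fisher information, and the law of this matrix must not depend on the tangent.

Sufficiency of this condition contains the LAMN theorem of \cite{bgp}. Necessity is a rigidity statement, which we obtain from the heat equation and a monotonicity formula across scales. Two consequences may be singled out. First, rectifiable mixtures, which include all countable ones, are LAMN at almost every $\theta$ without any identifiability. Second, an affine and identifiable model with Cantor spectrum can fail to be LAMN at every $\theta$.

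QND measurements with general spectrum were studied by Ballesteros, Crawford, Fraas, Fr\"ohlich and Schubnel \cite{bcffs}. They estimate $\alpha$ when the interaction is known. For quantum trajectories outside the QND class, consistency over a finite parameter set is proved in \cite{bap}. The quantum local asymptotic theory of \cite{gk,gkg} concerns the unmeasured output of irreducible chains, whereas QND chains are reducible. In classical statistics, it is known that integrating out a nuisance parameter against a sufficiently regular prior produces the efficient information; see Bickel and Kleijn \cite{bk}. The formula for the information in Theorem \ref{thm:rect} is of this kind. The contrast between discrete, absolutely continuous and Cantor laws was found by Wu and Verd\'u \cite{wv} for the mean square error in weak Gaussian noise, and \cite{bd} gives small noise expansions in terms of tangent cones. Tangent measures are due to Preiss \cite{preiss}, and random tangent measures are studied in \cite{mp}. We are not aware of an earlier necessary and sufficient condition for LAMN of general mixtures of multinomials.
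\smallskip

Section \ref{sec:multi} introduces the model and its tangents. Section \ref{sec:LAMN} contains the criterion and its application to rectifiable mixtures. The maximum likelihood estimator is treated in Section \ref{sec:mle}. In Section \ref{sec:QND} we return to QND measurements and work out examples. Three classical facts are collected in the Appendix.

\section{General mixtures of multinomials}\label{sec:multi}
Let $\mathcal A=\{1,\ldots,l\}$ with $l\ge2$, let $(\mathcal P,q)$ be a standard Borel probability space, and let $\theta^*$ be an interior point of $\Theta\subset\R^D$. For $\theta\in\Theta$, let $p_\theta(\alpha)=(p_\theta(j|\alpha))_{j\in\mathcal A}$ be a probability vector depending measurably on $\alpha\in\mathcal P$. On $\Omega=\mathcal A^{\mathbb N}$, with its natural filtration $(\mathcal F_n)$, define
$$\PP_{\theta|\alpha}(j_1,\ldots,j_n)=\prod_{k=1}^np_\theta(j_k|\alpha),\qquad \PP_\theta=\int\PP_{\theta|\alpha}\,q(d\alpha).$$
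Write $S$ for the set of probability vectors with positive entries. The following is assumed throughout.
\medskip

\textbf{Assumption R:} For $q$-almost every $\alpha$, $p_{\theta^*}(\alpha)\in S$ and $\theta\mapsto p_\theta(\alpha)$ is differentiable at $\theta^*$.
\medskip

\noindent\textbf{Remark:} No uniformity or integrability in $\alpha$ is required. In \cite{bgp} it is assumed in addition that $\mathcal P$ is finite and that $(\alpha,\theta)\mapsto p_\theta(\alpha)$ is injective. As there, we call this injectivity {\bf ID}.
\medskip

Let $E=\{u\in\R^l:\sum_ju_j=0\}$, with Euclidean norm $|\cdot|$ and closed balls $B_r$ centered at $0$. Each $x\in S$ defines on $E$ the Fisher scalar product $\langle u,v\rangle_x=\sum_ju_jv_j/x_j$, whose norm satisfies $|u|_x\ge|u|$. We put
$$e_x(u,z)=\exp\big(\langle u,z\rangle_x-\tfrac12|u|_x^2\big).$$

Let $\PP$ be the law of $(\Gamma,\omega)$, where $\Gamma\sim q$ and, given $\Gamma$, $\omega\sim\PP_{\theta^*|\Gamma}$. Convergence in law is written $\Rightarrow$. Set
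$$X=p_{\theta^*}(\Gamma),\qquad V=\partial_\theta p_\theta(\Gamma)|_{\theta=\theta^*}:\R^D\to E.$$
We denote by $\mu$ the law of $X$, and by $\kappa_x$ the conditional law of $V$ given $X=x$. Adjoints are taken for $\langle\cdot,\cdot\rangle_X$, so that $V^*V$ is the Fisher information $I_{\theta^*}(\Gamma)$ of the component $\Gamma$.

Let $N_n(j)$ be the number of occurrences of $j$ in $\omega_1,\ldots,\omega_n$, and let $Z_n=\sqrt n(N_n/n-X)$. By the central limit theorem, the law of $Z_n$ given $\Gamma$ converges to the standard Gaussian law $\mathcal N_X$ of the Euclidean space $(E,\langle\cdot,\cdot\rangle_X)$. In particular $(Z_n)$ is tight. When $X+u/\sqrt n$ is a probability vector, its likelihood ratio against $X$ is
$$\lambda_n(u)=\prod_{j\in\mathcal A}\Big(1+\frac{u_j}{\sqrt nX_j}\Big)^{N_n(j)}.$$

We next define the tangents. Let $\rho(u)=(1+|u|)^{-l-1}$, and let $\mathcal M$ be the set of positive measures $\nu$ on $E$ with $\int\rho\,d\nu=1$. Weak convergence of the probability measures $\rho\nu$ makes $\mathcal M$ a Polish space. Note that $\nu(B_R)\le(1+R)^{l+1}$ on $\mathcal M$. Let $\nu_n$ be the image of $\mu$ under $y\mapsto\sqrt n(y-X)$, normalized so as to belong to $\mathcal M$. It is a function of $X$. For $\nu\in\mathcal M$ and $t>0$, let $\nu^{(t)}\in\mathcal M$ be the normalized image of $\nu$ under $u\mapsto u/\sqrt t$.

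\begin{definition}
A \emph{tangent} is a limit in law $(X,\nu)$ of $(X,\nu_n)$ along a sequence of integers tending to infinity. We always adjoin to it two variables $V$ and $Z$ which, given $(X,\nu)$, are independent with laws $\kappa_X$ and $\mathcal N_X$.
\end{definition}

\begin{lemma}\label{lem:tangent}
\begin{enumerate}
\item The sequences $(\nu_n)$ and $(1/\nu_n(B_1))$ are tight. In particular, every subsequence has a further subsequence that defines a tangent.
\item If $(X,\nu)$ is a tangent, then $0\in\supp\nu$ almost surely, and $(X,\nu^{(t)})$ is a tangent for every $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<r\le R$, and partition the affine hull of $S$ into cubes $Q$ of diameter $r$. If $x\in Q$, then $Q\subset x+B_r$ and $x+B_R\subset Q+B_R$. Hence, with $C$ depending only on $l$,
$$\EE\,\frac{\mu(X+B_R)}{\mu(X+B_r)}\le\sum_Q\mu(Q+B_R)\le C(R/r)^{l-1}.$$
Let $A_n=\int(1+|u|)\rho(u)\,\nu_n(du)$. Since $A_n\le2^l\sum_{k\ge0}2^{-kl}\nu_n(B_{2^k})$, we obtain
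$$\sup_n\EE[A_n/\nu_n(B_\delta)]<\infty\qquad(0<\delta\le1).$$
As $\nu_n(B_1)\le2^{l+1}$, the sequence $\EE A_n$ is bounded. Probability measures with first moment at most a given constant form a compact set, so $(\nu_n)$ is tight. As $A_n\ge1$, the sequence $\EE[1/\nu_n(B_\delta)]$ is bounded too. This proves (1).

The map $\nu\mapsto1/\nu(B_\delta)$ is lower semicontinuous. So a tangent satisfies $\EE[1/\nu(B_\delta)]<\infty$ for all $\delta>0$, and $0\in\supp\nu$. Finally, $(t,\nu)\mapsto\nu^{(t)}$ is continuous, because $\rho(u/\sqrt t)/\rho(u)$ is continuous and is bounded above and below, locally uniformly in $t$. Since $\nu_m=\nu_n^{(n/m)}$, replacing each $n$ by $m=\lceil n/t\rceil$ gives the tangent $(X,\nu^{(t)})$.
\end{proof}

\begin{lemma}\label{lem:multi}
\begin{enumerate}
\item Both $\lambda_n(u)$ and $e_X(u,Z_n)$ are at most $\exp(2|Z_n|_X^2-|u|^2/4)$.
\item For every $R$, $\sup_{u\in B_R}|\lambda_n(u)-e_X(u,Z_n)|\to0$ in probability.
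\item $\int|\lambda_n(u)-e_X(u,Z_n)|\,\nu_n(du)\to0$ in probability, and $1/\int\lambda_n\,d\nu_n$ is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathrm{KL}$ be the Kullback--Leibler divergence. Its upper bound by the $\chi^2$ divergence and Pinsker's inequality give
$$\ln\lambda_n(u)=n\,\mathrm{KL}\big(\tfrac{N_n}n\big|X\big)-n\,\mathrm{KL}\big(\tfrac{N_n}n\big|X+\tfrac u{\sqrt n}\big)\le|Z_n|_X^2-\tfrac12|Z_n-u|^2.$$
The same bound holds for $\ln e_X(u,Z_n)=\frac12|Z_n|_X^2-\frac12|Z_n-u|_X^2$. Now (1) follows from $|z-u|^2\ge\frac12|u|^2-|z|^2$.

For (2), write $N_n(j)=nX_j+\sqrt nZ_n(j)$, expand the logarithm and use $\sum_ju_j=0$. This gives $\ln\lambda_n(u)=\ln e_X(u,Z_n)+O(n^{-1/2})$, uniformly when $|u|$, $|Z_n|$ and $\max_jX_j^{-1}$ are bounded.

The first claim of (3) follows from (1) and (2), since $\sup_{\nu\in\mathcal M}\int_{|u|>R}e^{-|u|^2/4}d\nu\to0$ as $R\to\infty$. For the second, restrict the integral to $B_1$ and use (2) and Lemma \ref{lem:tangent}.
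\end{proof}

Two subspaces of $E$ are attached to a tangent $(X,\nu)$:
\begin{align*}
\mathsf{Inv}&=\{w:\ \nu\text{ is invariant under translation by }sw\text{ for all }s\in\R\},\\
\mathsf{Nor}&=\{w:\ \langle w,u\rangle_X=0\text{ for all }u\in\supp\nu\}.
\end{align*}
Since $0\in\supp\nu$, we have $\mathsf{Inv}\subset\supp\nu$, so these subspaces are orthogonal. They need not span $E$.

\begin{definition}
A tangent \emph{splits} if there is a random linear map $W:\R^D\to E$, measurable with respect to $(X,\nu)$, such that almost surely
$$\operatorname{Ran}W\subset\mathsf{Nor}\quad\text{and}\quad\operatorname{Ran}(V-W)\subset\mathsf{Inv}.$$
\end{definition}
\noindent In that case $W$ is the orthogonal projection of $V$ on $\mathsf{Nor}$.

\section{Local Asymptotic Mixed Normality}\label{sec:LAMN}
The local likelihood ratio is
$$L_n(h)=\frac{\PP_{\theta^*+h/\sqrt n}(\omega_1,\ldots,\omega_n)}{\PP_{\theta^*}(\omega_1,\ldots,\omega_n)}.$$

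\begin{definition}[LAMN, see \cite{van,lcy}]
The model is LAMN at $\theta^*$, with information $J$, if there are $\mathcal F_n$-measurable vectors $\Delta_n$ and positive semidefinite matrices $J_n$ such that
$$\ln L_n(h_n)=h\tp\Delta_n-\tfrac12h\tp J_nh+o_\PP(1)\quad\text{whenever }h_n\to h\in\R^D,$$
and $(\Delta_n,J_n)\Rightarrow(\Delta,J)$, where $\Delta$ has law $\mathcal N(0,J)$ given $J$.
\end{definition}
As in \cite{bgp}, $J$ may be singular. The formulation in \cite{bgp} retains only the convergence in law for each fixed $h$. All our statements, positive and negative, refer to the usual joint form above.

We first compute all limits of $L_n$. Given a tangent, set $\varphi_t(z)=t^{-(l-1)/2}\exp(-|z|_X^2/2t)$ and
$$G_t(h,z)=\iint\varphi_t(z-u-vh)\,\nu(du)\,\kappa_X(dv)\in(0,\infty].$$
Since $\nu$ has polynomial growth, $G_t(0,z)$ is finite.

\begin{proposition}\label{prop:limit}
Along a sequence defining a tangent $(X,\nu)$, and for $h_n\to h$,
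$$L_n(h_n)\Rightarrow L(h):=\frac{G_1(h,Z)}{G_1(0,Z)}.$$
The convergence holds jointly for finitely many sequences $(h_n)$, and $\EE L(h)=1$.
\end{proposition}
\begin{proof}
Let $\Lambda_n=\lambda_n(\sqrt n(p_{\theta^*+h_n/\sqrt n}(\Gamma)-X))$ be the likelihood ratio when $\Gamma$ is observed. Then $L_n(h_n)=\EE[\Lambda_n|\mathcal F_n]$ and $\EE\Lambda_n=1$. Assumption {\bf R} and Lemma \ref{lem:multi} give $\Lambda_n=e_X(Vh,Z_n)+o_\PP(1)$. Hence, for $K>0$,
$$\EE(\Lambda_n-K)^+=1-\EE[K\wedge\Lambda_n]\longrightarrow\delta_K:=1-\EE[K\wedge e_X(Vh,Z)].$$
Since $\EE\,e_X(Vh,Z)=1$, we have $\delta_K\to0$ as $K\to\infty$. The function
$$f_K(x,\kappa,z)=\int K\wedge e_x(vh,z)\,\kappa(dv)$$
is bounded and jointly continuous, for the weak topology on probability measures $\kappa$. Given $X$, the variables $V$ and $\omega$ are independent. Therefore $L_n^K:=\EE[f_K(X,\kappa_X,Z_n)|\mathcal F_n]$ satisfies
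\begin{equation}\label{eq:trunc}
\limsup_n\EE|L_n(h_n)-L_n^K|\le\delta_K,\qquad\lim_n\EE L_n^K=1-\delta_K.
\end{equation}

Given $(\Gamma,\mathcal F_n)$, draw $X_n'$ from the law of $X$ given $\mathcal F_n$, and put $U_n=\sqrt n(X_n'-X)$. By Bayes' formula, the law of $U_n$ given $(\Gamma,\mathcal F_n)$ is proportional to $\lambda_n(u)\nu_n(du)$. As $\sqrt n(N_n/n-X_n')=Z_n-U_n$,
$$L_n^K=\EE\big[f_K(X_n',\kappa_{X_n'},Z_n-U_n)\,\big|\,\Gamma,\mathcal F_n\big].$$
The pair $(X_n',Z_n-U_n)$ has the law of $(X,Z_n)$. So $(U_n)$ is tight and $X_n'\to X$ in probability. Lemma \ref{lem:lusin} then gives $\kappa_{X_n'}\to\kappa_X$ in probability. All arguments of $f_K$ are tight, so we may replace $(X_n',\kappa_{X_n'})$ by $(X,\kappa_X)$ with an error tending to $0$ in $L^1$. By Lemma \ref{lem:multi}(3), we get $L_n^K=\Phi_K(X,\kappa_X,\nu_n,Z_n)+o_\PP(1)$, where
$$\Phi_K(x,\kappa,\nu,z)=\frac{\int f_K(x,\kappa,z-u)\,e_x(u,z)\,\nu(du)}{\int e_x(u,z)\,\nu(du)}.$$
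The function $\Phi_K$ is bounded and continuous.

Along the given sequence, $(X,\kappa_X,\nu_n)\Rightarrow(X,\kappa_X,\nu)$ by Lemma \ref{lem:lusin}. The triple on the left is a function of $X$, and the law of $Z_n$ given $X$ converges to $\mathcal N_X$. Hence $(X,\kappa_X,\nu_n,Z_n)\Rightarrow(X,\kappa_X,\nu,Z)$, and $L_n^K\Rightarrow\Phi_K(X,\kappa_X,\nu,Z)$. This holds jointly for finitely many $h$. Since $e_X(u,z)=\varphi_1(z-u)/\varphi_1(z)$, the limit increases to $L(h)$ as $K\to\infty$. Both claims now follow from \eqref{eq:trunc}.
\end{proof}

We come to the criterion.

\begin{thm}[Characterization of LAMN]\label{thm:main}
Under Assumption {\bf R}, the following are equivalent.
\begin{enumerate}
\item[(a)] The model is LAMN at $\theta^*$.
\item[(b)] The finite dimensional laws of $\ln L_n$ converge to those of $h\mapsto h\tp\Delta-\frac12h\tp Jh$, for some random vector $\Delta$ and some random symmetric matrix $J$.
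\item[(c)] Every tangent splits, and the law of $W^*W$ is the same for all tangents.
\end{enumerate}
When these conditions hold, the information $J$ has the law of $W^*W$.
\end{thm}
\begin{proof}
Suppose that a tangent splits. Then $G_1(h,z)=G_1(0,z-Wh)$, because $(v-W)h\in\mathsf{Inv}$ for $\kappa_X$-almost every $v$. Expanding the square in $\varphi_1$ gives
\begin{equation}\label{eq:normal}
G_1(0,z-w)=G_1(0,z)\,e_X(w,z)\qquad(w\in\mathsf{Nor}).
\end{equation}
Consequently,
\begin{equation}\label{eq:split}
\ln L(h)=h\tp W^*Z-\tfrac12h\tp W^*Wh,
\end{equation}
and $W^*Z$ has law $\mathcal N(0,W^*W)$ given $(X,\nu)$.

Assume (c). The law of the process \eqref{eq:split} does not depend on the tangent. By Lemma \ref{lem:tangent} and Proposition \ref{prop:limit}, the variables $\ln L_n(h_n)$ converge jointly to it along the whole sequence. Choose a finite subset of $\R^D$ on which interpolation by polynomials of degree at most two without constant term is uniquely solvable. Let $h\tp\Delta_n-\frac12h\tp J_nh$, with $J_n$ symmetric, interpolate $\ln L_n$ on this set. This is well defined with probability tending to one. The coefficients are linear in the interpolated values, so $(\Delta_n,J_n)\Rightarrow(W^*Z,W^*W)$ and
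$$\ln L_n(h_n)-h\tp\Delta_n+\tfrac12h\tp J_nh\Rightarrow0.$$
Replacing $J_n$ by its positive part gives (a). Clearly (a) implies (b).

Now assume (b) and fix a tangent. It is enough to show that it splits, since \eqref{eq:split} then shows that $W^*W$ has the law of $J$. Fix $h\in\R^D$. We shall construct $w\in\mathsf{Nor}$, measurable with respect to $(X,\nu)$, such that $Vh-w\in\mathsf{Inv}$ almost surely. Letting $h$ run through a basis then defines $W$. Until the end of the proof, scalar products, norms, gradients and covariances refer to $\langle\cdot,\cdot\rangle_X$.

\medskip\noindent{\bf Step 1: the likelihood is log-quadratic at every scale.}
By Lemma \ref{lem:tangent}, Proposition \ref{prop:limit} applies to $(X,\nu^{(t)})$. The corresponding limit process is $k\mapsto G_t(\sqrt tk,\sqrt tZ)/G_t(0,\sqrt tZ)$. Put $F_s(t,z)=\ln G_t(sh,z)$. By (b), for each $t>0$,
\begin{equation}\label{eq:scale}
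\big(F_s(t,\sqrt tZ)-F_0(t,\sqrt tZ)\big)_{s\in\mathbb Q}\ \stackrel{\mathcal L}=\ \Big(\frac s{\sqrt t}\,h\tp\Delta-\frac{s^2}{2t}\,h\tp Jh\Big)_{s\in\mathbb Q}.
\end{equation}
In particular, almost surely, $G_{t_0}(sh,\cdot)$ is finite at some point $z_0$, for each integer $t_0\ge1$ and each $s\in\mathbb Q$. Every derivative of $\varphi_t(z-y)$ in $(t,z)$ is bounded by a constant times $\varphi_{t_0}(z_0-y)$, uniformly in $y$ and locally uniformly on $(0,t_0)\times E$. So $G_t(sh,z)$ is a smooth positive solution of the heat equation on $(0,\infty)\times E$, and
\begin{equation}\label{eq:heat}
\partial_tF_s=\tfrac12\operatorname{tr}\nabla^2F_s+\tfrac12|\nabla F_s|^2.
\end{equation}

Define the smooth functions $a=(F_1-F_{-1})/2$ and $\beta=2F_0-F_1-F_{-1}$. They depend only on $(X,\nu)$. By \eqref{eq:scale}, the identity
\begin{equation}\label{eq:quad}
F_s=F_0+sa-\tfrac12s^2\beta\qquad(s\in\mathbb Q)
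\end{equation}
holds almost surely at $(t,\sqrt tZ)$, for each rational $t>0$. Given $(X,\nu)$, the variable $Z$ has a positive density. By continuity, \eqref{eq:quad} therefore holds almost surely on all of $(0,\infty)\times E$. Moreover,
\begin{equation}\label{eq:law}
\big(\sqrt t\,a(t,\sqrt tZ),\ t\beta(t,\sqrt tZ)\big)\stackrel{\mathcal L}=(h\tp\Delta,\ h\tp Jh)\qquad(t>0).
\end{equation}

\medskip\noindent{\bf Step 2: the function $a$ is affine in $z$.}
Insert \eqref{eq:quad} into \eqref{eq:heat} and compare powers of $s$. The coefficient of $s^4$ gives $\nabla\beta=0$, so $\beta=\beta(t)$. The coefficients of $s^2$ and $s$ then give
\begin{equation}\label{eq:coef}
\beta'=-|\nabla a|^2,\qquad\partial_ta=\tfrac12\operatorname{tr}\nabla^2a+\langle\nabla F_0,\nabla a\rangle.
\end{equation}
Thus $|\nabla a|$ does not depend on $z$. By Lemma \ref{lem:eikonal},
$$a(t,z)=a_0(t)+\langle w(t),z\rangle/t$$
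with $a_0$ and $w$ smooth. Let $m(t,z)$ and $\Sigma(t,z)$ be the mean and the covariance operator of the probability measure proportional to $\varphi_t(z-u)\nu(du)$. Then $\nabla F_0=(m-z)/t$ and $\nabla m=\Sigma/t$. The second equation in \eqref{eq:coef} becomes the first equation below, and differentiating it in $z$ gives the second:
\begin{equation}\label{eq:ode}
t^2a_0'+t\langle w',z\rangle=\langle w,m\rangle,\qquad w'=t^{-2}\,\Sigma w.
\end{equation}

\medskip\noindent{\bf Step 3: monotonicity.}
By \eqref{eq:ode}, $(|w|^2)'=2t^{-2}\langle w,\Sigma w\rangle\ge0$. By \eqref{eq:coef}, $\beta'=-|w|^2/t^2\le0$. By \eqref{eq:law}, $\beta(t)\to0$ in probability as $t\to\infty$, hence almost surely since $\beta$ is monotone. It follows that
$$t\beta(t)=\int_1^\infty|w(tr)|^2\,\frac{dr}{r^2}$$
is nondecreasing in $t$. But its law does not depend on $t$, by \eqref{eq:law}. Two ordered random variables with the same law are almost surely equal, so $t\beta(t)$ is almost surely constant in $t$.

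Thus $\beta(t)=\beta(1)/t$ and $|w(t)|^2=\beta(1)$. This forces $\langle w,\Sigma w\rangle=0$, so $\Sigma w=0$ and $w$ does not depend on $t$. It also shows that $\langle w,\cdot\rangle$ is constant on $\supp\nu$. As $0\in\supp\nu$, we conclude that $w\in\mathsf{Nor}$. Then $\langle w,m\rangle=0$, and \eqref{eq:ode} shows that $a_0$ is constant. By \eqref{eq:law}, the law of $\sqrt t\,a_0+\langle w,Z\rangle$ does not depend on $t$. Letting $t\to\infty$ gives $a_0=0$.

\medskip\noindent{\bf Step 4: invariance.}
Write $g=G_1(0,\cdot)$. By \eqref{eq:quad}, Step 3 and \eqref{eq:normal}, we have $G_1(sh,z)=g(z)e_X(sw,z)=g(z-sw)$. Equivalently,
$$\int g\big(z-s(vh-w)\big)\,\kappa_X(dv)=g(z)\qquad(z\in E,\ s\in\mathbb Q).$$
Fix a realization of $(X,\nu)$ for which this holds. Let $\sigma$ be the law of $s(vh-w)$, where $v\sim\kappa_X$ and $s$ is independent of $v$, with a symmetric law on $\mathbb Q$ charging every rational. Then $\sigma$ is symmetric and $g*\sigma=g$. The closed group generated by $\supp\sigma$ is the linear span $H$ of the support of the law of $vh-w$. By Lemma \ref{lem:deny}, $g$ is constant on the cosets of $H$. Now $g=\nu*\varphi_1$, and convolution with a Gaussian is injective on tempered distributions. So $\nu$ is $H$-invariant. Hence $Vh-w\in\mathsf{Inv}$ almost surely, and (c) is proved.
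\end{proof}

\noindent\textbf{Remark:} Suppose that the weights $q_\theta$ depend on $\theta$ and converge to $q=q_{\theta^*}$ in total variation as $\theta\to\theta^*$. Then $L_n(h_n)$ changes by $o(1)$ in $L^1$, so Proposition \ref{prop:limit} and Theorem \ref{thm:main} remain valid.
\medskip

The criterion becomes explicit for a large class of mixtures. Call $\mu$ \emph{rectifiable} if it is a countable sum of measures, each absolutely continuous with respect to the volume on some embedded $C^1$ submanifold $M_i$ of $S$. The dimensions $k_i\in\{0,\ldots,l-1\}$ may differ. Remove from each $M_i$ the manifolds of smaller dimension and the earlier manifolds of the same dimension, and use inner regularity. After repeating some of the $M_i$, we may then assume that $\mu$ is carried by disjoint compact sets $K_i\subset M_i$, with $\mu|_{K_i}$ absolutely continuous on $M_i$. For $x\in K_i$, let $T_x$ be the tangent space of $M_i$ at $x$. Let $\Pi_x$ be the orthogonal projection onto $T_x^\perp$ in $(E,\langle\cdot,\cdot\rangle_x)$.

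\begin{thm}[Rectifiable mixtures]\label{thm:rect}
\begin{enumerate}
\item Suppose that $\mu$ is rectifiable. The model is LAMN at $\theta^*$ if and only if $\Pi_XV$ is almost surely a function of $X$. In that case $J=V^*\Pi_XV$.
\item Let $O\subset\Theta$ be open. Suppose that $\theta\mapsto p_\theta(\alpha)$ is differentiable from $O$ to $S$ for every $\alpha$, and that the law $\mu_\theta$ of $p_\theta(\Gamma)$ is rectifiable for every $\theta\in O$. Then the model is LAMN at Lebesgue-almost every point of $O$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) We use the differentiation theorem for Radon measures \cite[Chapter 2]{mattila}. At $\mu$-almost every $x\in K_i$, the set $K_i$ has $\mu$-density one, and $x$ is a Lebesgue point, with positive value, of the density of $\mu|_{K_i}$ on $M_i$. At such a point, $n^{k_i/2}$ times the image of $\mu$ under $y\mapsto\sqrt n(y-x)$ converges vaguely to a Haar measure $m_x$ of $T_x$. So, for $f,g\in C_c(E)$ with $g\ge0$ and $g(0)>0$,
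$$\nu_n(f)/\nu_n(g)\to m_X(f)/m_X(g)\quad\text{almost surely.}$$
Any tangent has $\nu(g)>0$. Hence $(X,\nu(f)/\nu(g))$ has the law of $(X,m_X(f)/m_X(g))$, and $\nu$ is almost surely the normalization of $m_X$. There is thus a single tangent. It is a function of $X$, with $\mathsf{Inv}=T_X$ and $\mathsf{Nor}=T_X^\perp$. Theorem \ref{thm:main} gives (1).

(2) We start with a property of any rectifiable $\mu$. For every $\eta>0$,
\begin{equation}\label{eq:secant}
\lim_{r\to0}\ \sup\ \Pr\big(|Y-Y'|\le r,\ |\Pi_Y(Y-Y')|>\eta|Y-Y'|\big)=0,
\end{equation}
where the supremum is over all pairs $(Y,Y')$ with both marginals equal to $\mu$. Indeed, finitely many $K_i$ carry all but an arbitrarily small mass, and they are at positive distance from each other. On each of them, $|\Pi_y(y-y')|=o(|y-y'|)$ uniformly, because $M_i$ is $C^1$.

Let $\Pi(\theta,\alpha)$ be the projection associated with $\mu_\theta$ at the point $p_\theta(\alpha)$. It is determined by the vague limit in (1), so it has a jointly measurable version. Let $\vartheta$ be uniform on a closed ball contained in $O$, and independent of $\Gamma$. Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given $(\vartheta,p_\vartheta(\Gamma))$. Then $(\vartheta,\Gamma')$ has the law of $(\vartheta,\Gamma)$, and $p_\vartheta(\Gamma')=p_\vartheta(\Gamma)$. Denote here by $V$ and $V'$ the derivatives at $\vartheta$ for $\Gamma$ and $\Gamma'$. Fix $h\in\R^D$ and put, for large $k$,
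$$\vartheta_k=\vartheta+h/k,\qquad\xi_k=p_{\vartheta_k}(\Gamma)-p_{\vartheta_k}(\Gamma').$$
Then $k\xi_k\to(V-V')h$ almost surely.

Given $\vartheta_k=\theta$, both terms of $\xi_k$ have law $\mu_\theta$. The densities of the $\vartheta_k$ are uniformly bounded and vanish outside a fixed bounded set. By \eqref{eq:secant} and dominated convergence,
$$\Pr\big(|\xi_k|\le k^{-1/2},\ |\Pi(\vartheta_k,\Gamma)\xi_k|>\eta|\xi_k|\big)\to0\qquad(\eta>0).$$
Hence $\Pi(\vartheta_k,\Gamma)\,k\xi_k\to0$ in probability. Translations act continuously on measurable functions for local convergence in measure, so $\Pi(\vartheta_k,\Gamma)\to\Pi(\vartheta,\Gamma)$ in probability. Since $h$ is arbitrary and $\Pi(\vartheta,\Gamma)=\Pi(\vartheta,\Gamma')$, we obtain
$$\Pi(\vartheta,\Gamma)V=\Pi(\vartheta,\Gamma')V'\quad\text{almost surely.}$$
These two variables are conditionally i.i.d.\ given $(\vartheta,p_\vartheta(\Gamma))$, so they are a function of that pair. By Fubini's theorem, the condition in (1) holds at almost every point of the ball.
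\end{proof}

\noindent\textbf{Remark:} If $\mathcal P$ is countable and all weights are positive, then $\Pi_X$ is the identity. LAMN holds if and only if components that coincide at $\theta^*$ have the same derivative there, and then $J=I_{\theta^*}(\Gamma)$. Under {\bf ID} no two components coincide, which recovers \cite[Theorem 1]{bgp}.

\section{Maximum likelihood estimation}\label{sec:mle}
In this section $\Theta$ is compact and $\theta\mapsto p_\theta(\alpha)$ is continuous for every $\alpha$. Let $\hat\theta_n$ be any maximizer of $\theta\mapsto\PP_\theta(\omega_1,\ldots,\omega_n)$. A global hypothesis is now needed.
\medskip

\textbf{Assumption S:} One of the following holds.
\begin{enumerate}
\item[(i)] On a fixed neighborhood of $\theta^*$, the maps $\theta\mapsto p_\theta(\alpha)$ are Lipschitz uniformly in $\alpha$. Moreover, for $q$-almost every $\gamma$,
$$c(\gamma):=\inf_{\alpha\in\mathcal P,\ \theta\ne\theta^*}\frac{|p_\theta(\alpha)-p_{\theta^*}(\gamma)|}{|\theta-\theta^*|}>0.$$
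\item[(ii)] $\mathcal P$ is countable, {\bf ID} holds, and $I_{\theta^*}(\Gamma)$ is almost surely invertible.
\end{enumerate}

\subsection{Consistency at rate $\sqrt n$}
The next lemma does not require LAMN.

\begin{lemma}\label{lem:envelope}
Under Assumption {\bf S}, there are a tight sequence $(R_n)$ and a random variable $\epsilon>0$ such that, uniformly in $h\in\sqrt n(\Theta-\theta^*)$,
\begin{equation}\label{eq:envelope}
L_n(h)\le R_ne^{-\epsilon|h|^2}+o_\PP(1).
\end{equation}
Moreover, $(L_n)$ is asymptotically equicontinuous in probability on bounded sets, and the sequence $\hat h_n=\sqrt n(\hat\theta_n-\theta^*)$ is tight.
\end{lemma}
\begin{proof}
Put $u_h(\alpha)=\sqrt n(p_{\theta^*+h/\sqrt n}(\alpha)-X)$. Let $q_n$ be the multiple of $q$ whose image under $u_0$ is $\nu_n$. Then
\begin{equation}\label{eq:ratio}
L_n(h)=\frac{\int\lambda_n(u_h)\,dq}{\int\lambda_n(u_0)\,dq}=\frac{\int\lambda_n(u_h)\,dq_n}{\int\lambda_n\,d\nu_n}.
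\end{equation}

In case (i), $|u_h|\ge c(\Gamma)|h|$. Also $|u_h-u_0|\le C|h|$ for a constant $C$; outside the neighborhood this holds because $S$ is bounded. Hence $|u_h|^2/4\ge\epsilon(|h|^2+|u_0|^2)$ for some $\epsilon=\epsilon(\Gamma)>0$, and Lemma \ref{lem:multi}(1) gives
\begin{equation}\label{eq:dom}
\lambda_n(u_h)\le\exp\big(2|Z_n|_X^2-\epsilon|h|^2-\epsilon|u_0|^2\big).
\end{equation}
Together with Lemma \ref{lem:multi}(3) and $\nu_n\in\mathcal M$, this proves \eqref{eq:envelope}.

For equicontinuity, let $h$ range over a fixed ball. By \eqref{eq:dom}, the set $\{|u_0|>R\}$ makes a contribution to the last numerator in \eqref{eq:ratio} that tends to $0$ in probability as $R\to\infty$, uniformly in $h$ and $n$. Its complement has $q_n$-mass at most $(1+R)^{l+1}$, and there $u_h$ is bounded and uniformly Lipschitz in $h$ for large $n$. On this complement, Lemma \ref{lem:multi}(2) allows us to replace $\lambda_n$ by $e_X(\cdot,Z_n)$, whose Lipschitz constant on a ball is tight. Equicontinuity follows.

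In case (ii), work on the event $\Gamma=\gamma$. For $\alpha\neq\gamma$, compactness and {\bf ID} give $d_\alpha:=\inf_\theta|p_\theta(\alpha)-X|>0$. So
$$\sup_h\sum_{\alpha\ne\gamma}q(\alpha)\lambda_n(u_h(\alpha))\le e^{2|Z_n|_X^2}\sum_{\alpha\ne\gamma}q(\alpha)e^{-nd_\alpha^2/4}=o_\PP(1).$$
As $\lambda_n(u_0(\gamma))=1$ and $\sup\lambda_n$ is tight, $L_n(h)=\lambda_n(u_h(\gamma))+o_\PP(1)$ uniformly in $h$. Injectivity of $V$, {\bf ID} and compactness give $|u_h(\gamma)|\ge c|h|$ for some $c>0$. Differentiability gives $u_h(\gamma)\to Vh$ uniformly on bounded sets. Now \eqref{eq:envelope} and equicontinuity follow from Lemma \ref{lem:multi}.

In both cases $L_n(\hat h_n)\ge L_n(0)=1$, so \eqref{eq:envelope} implies that $(\hat h_n)$ is tight.
\end{proof}

\subsection{Saturation of the Cram\'er--Rao bound}
In a LAMN model with invertible information, the optimal limit law for regular estimators is the mixture $\mathcal N(0,J^{-1})$; see \cite[Chapter 9]{van}.

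\begin{proposition}\label{prop:mle}
Suppose that Assumption {\bf S} and the equivalent conditions of Theorem \ref{thm:main} hold. Then $J$ is almost surely invertible. For every $h\in\R^D$, under $\PP_{\theta^*+h/\sqrt n}$,
$$\sqrt n\big(\hat\theta_n-\theta^*-h/\sqrt n\big)\Rightarrow J^{-1/2}\zeta,$$
where $\zeta$ is a standard Gaussian vector of $\R^D$ independent of $J$.
\end{proposition}
\begin{proof}
Take a subsequence along which $(\Delta_n,J_n,R_n,\epsilon)\Rightarrow(\Delta,J,R,\epsilon)$. By \eqref{eq:envelope}, almost surely $\exp(k\tp\Delta-\frac12k\tp Jk)\le Re^{-\epsilon|k|^2}$ for all $k\in\mathbb Q^D$. So the eigenvalues of $J$ are at least $2\epsilon$. In particular, $\tilde h_n=J_n^{-1}\Delta_n$ is defined with probability tending to one, and is tight.

Let $Q_n(k)=\exp(k\tp\Delta_n-\frac12k\tp J_nk)$. By LAMN and equicontinuity, $L_n-Q_n\to0$ in probability uniformly on bounded sets. Since $\hat h_n$ maximizes $L_n$, we get $Q_n(\hat h_n)\ge Q_n(\tilde h_n)-o_\PP(1)$. But $Q_n(\tilde h_n)\ge1$ and
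$$Q_n(\hat h_n)=Q_n(\tilde h_n)\exp\big(-\tfrac12(\hat h_n-\tilde h_n)\tp J_n(\hat h_n-\tilde h_n)\big).$$
Hence $\hat h_n=J_n^{-1}\Delta_n+o_\PP(1)$.

The limit of $L_n(h)$ has mean one, so this expansion also holds under $\PP_{\theta^*+h/\sqrt n}$, by contiguity. By Le Cam's third lemma, the limit law of $(\Delta_n,J_n)$ under these measures has density $\exp(h\tp\Delta-\frac12h\tp Jh)$ with respect to the law of $(\Delta,J)$. It is therefore the law of $(\Delta+Jh,J)$, and the claim follows.
\end{proof}

\noindent\textbf{Remark:} For finite $\mathcal P$, case (ii) gives \cite[Proposition 2]{bgp}, with continuity on $\Theta$ and one derivative at $\theta^*$ in place of three continuous derivatives near $\theta^*$.

\section{Applications to Quantum Non Demolition Measurement}\label{sec:QND}
Let $\pi(d\alpha)$ be the joint spectral resolution of finitely many commuting observables on a separable Hilbert space, and let $\phi_0$ be the initial state of the system. Each probe is prepared in a state $\psi\in\mathbb C^l$. It interacts with the system through
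$$U(\theta)=\int\pi(d\alpha)\otimes U_\alpha(\theta),$$
where the $U_\alpha(\theta)$ are unitary, and it is then measured in an orthonormal basis $(\psi_j)$. The outcome $j$ acts on the system by the operator $A_j=\int\langle\psi_j,U_\alpha(\theta)\psi\rangle\,\pi(d\alpha)$. By the spectral theorem, the probability $\|A_{j_n}\cdots A_{j_1}\phi_0\|^2$ of a record is $\PP_\theta(j_1,\ldots,j_n)$, with
$$p_\theta(j|\alpha)=|\langle\psi_j,U_\alpha(\theta)\psi\rangle|^2,\qquad q(d\alpha)=\langle\phi_0,\pi(d\alpha)\phi_0\rangle.$$
This is the de Finetti decomposition used in \cite{bcffs}.

Suppose that $\mathcal P$ is a connected open subset of $\R^k$, that $U_\alpha(\theta)$ is real analytic in $\alpha$ and differentiable in $\theta$, and that all $p_\theta(j|\alpha)$ are positive. The map $\alpha\mapsto p_\theta(\alpha)$ then has constant rank on an open set of full Lebesgue measure. If $q$ has no singular continuous part, the constant rank theorem shows that $\mu_\theta$ is rectifiable. By Theorem \ref{thm:rect}, such an experiment is LAMN at almost every interior point of $\Theta$.

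For a single observable, the effect of the spectral type can be made explicit.

\begin{proposition}\label{prop:spectral}
Let $\mathcal P$ be a compact interval, and suppose that $\alpha\mapsto p_{\theta^*}(\alpha)$ is a $C^1$ embedding into $S$. Let $\tau$ be its derivative at $\Gamma$. Denote by
$$I_{\theta\theta}=V^*V,\qquad I_{\theta\alpha}=V^*\tau,\qquad I_{\alpha\alpha}=|\tau|_X^2$$
the blocks of the Fisher information for the pair $(\theta,\alpha)$.
\begin{enumerate}
\item If $q$ has no singular continuous part, the model is LAMN at $\theta^*$ with
$$J=I_{\theta\theta}-\mathbf 1_{\{q(\{\Gamma\})=0\}}\,I_{\theta\alpha}I_{\theta\alpha}\tp/I_{\alpha\alpha}.$$
\item If $I_{\theta\alpha}=0$ almost surely, the model is LAMN at $\theta^*$ with $J=I_{\theta\theta}$, whatever the spectral type of $q$.
\item Suppose that $C^{-1}r^s\le q([\alpha-r,\alpha+r])\le Cr^s$ for all $\alpha\in\supp q$ and $0<r\le1$, where $0<s<1$. Then the model is LAMN at $\theta^*$ if and only if $I_{\theta\alpha}=0$ almost surely.
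\end{enumerate}
\end{proposition}
\begin{proof}
Here $\Gamma$ and $\tau$ are continuous functions of $X$, and $V$ is a function of $X$. In case (1), $\mu$ is rectifiable, with $T_X=\{0\}$ at atoms and $T_X=\R\tau$ almost surely elsewhere. Theorem \ref{thm:rect} applies.

For any $q$, the measure $\mu$ is carried by an embedded $C^1$ arc. So $\int f(u)\operatorname{dist}(u,\R\tau)\,\nu_n(du)\to0$ for all $f\in C_c(E)$, and every tangent satisfies $\supp\nu\subset\R\tau$. If $V^*\tau=0$, every tangent therefore splits with $W=V$. This proves (2).

In case (3), the embedding is bi-Lipschitz. So, for $0<\delta\le1$, the ratio $\nu_n(B_\delta)/\nu_n(B_1)$ lies between two fixed positive multiples of $\delta^s$. Passing to the limit, every tangent satisfies
$$\nu(B_\delta)\ge c'\delta^s\nu(B_{1/2}),\qquad\nu(B_{\delta/2})\le C'\delta^s\nu(B_1).$$
The first bound shows that $\nu$ is not a Haar measure of $\R\tau$, so $\mathsf{Inv}=\{0\}$. The second shows that $\nu(\{0\})=0$, so $\supp\nu$ spans $\R\tau$ and $\mathsf{Nor}=\tau^\perp$. Splitting thus forces $V^*\tau=0$.
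\end{proof}

For instance, take $\mathcal P=\Theta=[1/5,2/5]$ and $p_\theta(\alpha)=(\alpha,\theta,1-\alpha-\theta)$. This is realized by any unitaries mapping $\psi$ to $\sum_j\sqrt{p_\theta(j|\alpha)}\,\psi_j$. Assumptions {\bf ID} and {\bf S}(i) hold, and $I_{\theta\alpha}=(1-\Gamma-\theta^*)^{-1}>0$. For every discrete $q$, the model is LAMN with $J=1/\theta^*+1/(1-\Gamma-\theta^*)$. For every absolutely continuous $q$, it is LAMN with $J=1/(\theta^*(1-\theta^*))$. For the middle-thirds Cantor measure on $\mathcal P$, it is LAMN at no interior point of $\Theta$, although $\hat\theta_n$ is still $\sqrt n$-consistent.
\medskip

\noindent{\bf Toy QND example:}\\
Consider the model of the experiment \cite{guerlin} used in \cite[Section 5]{bgp}:
$$p_\theta(x,a|\alpha)=\tfrac18\big(1+0.674\cos(\alpha\theta+(2-a)\pi/4+x\pi)\big),\qquad x\in\{0,1\},\ a\in\{0,1,2,3\}.$$
There the photon number $\alpha$ is restricted to eight values. We take instead a coherent state without cutoff, so that $q$ is a Poisson law with positive mean on $\{0,1,2,\ldots\}$. We have $p_\theta(\alpha)=f(\alpha\theta)$, where $f$ is an embedding of $\R/2\pi\mathbb Z$ into $S$. Thus $X=f(\Gamma\theta^*)$ and $V=\Gamma f'(\Gamma\theta^*)$.

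If $\theta^*/\pi$ is irrational, then $X$ determines $\Gamma$, even though the components are dense in a closed curve. Otherwise $k\theta^*\in2\pi\mathbb Z$ for some $k\ge1$, and the components $\alpha$ and $\alpha+k$ coincide at $\theta^*$ with different derivatives. By Theorem \ref{thm:rect},
\begin{center}
\emph{the model is LAMN at $\theta^*$ if and only if $\theta^*/\pi$ is irrational,}
\end{center}
and then $J=\Gamma^2|f'(\Gamma\theta^*)|_X^2$. The exceptional null set in Theorem \ref{thm:rect}(2) can therefore be dense. Here it contains the design value $\theta^*=\pi/4$. At that value, Proposition \ref{prop:limit} gives the limit $L(h)=\int e_X(vh,Z)\,\kappa_X(dv)$, an average over the photon numbers congruent to $\Gamma$ modulo $8$.

\appendix
\section{Three classical lemmas}

\begin{lemma}\label{lem:lusin}
Let $f$ be a Borel map between Polish spaces, and let $Y_n$ and $Y$ all have the same law. If $Y_n\to Y$ in probability, then $f(Y_n)\to f(Y)$ in probability. If $(Y_n,\xi_n)\Rightarrow(Y,\xi)$ in a product of Polish spaces, then $(Y_n,f(Y_n),\xi_n)\Rightarrow(Y,f(Y),\xi)$.
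\end{lemma}
\begin{proof}
By Lusin's theorem, $f$ is uniformly continuous on a compact set of probability at least $1-\delta$. Both $Y_n$ and $Y$ belong to this set with probability at least $1-2\delta$. This gives the first claim. The second follows from the first by Skorokhod's representation theorem.
\end{proof}

\begin{lemma}\label{lem:eikonal}
A smooth function $a$ on a Euclidean space, with $|\nabla a|$ constant, is affine.
\end{lemma}
\begin{proof}
We may assume $|\nabla a|=1$ and $a(0)=0$. Let $e=\nabla a(0)$. Since $\nabla^2a\,\nabla a=0$, the gradient is constant along its own flow lines. So $a(re)=r$ for all $r\in\R$. As $a$ is $1$-Lipschitz,
$$r-|z-re|\le a(z)\le|z+re|-r.$$
Both bounds tend to $\langle e,z\rangle$ as $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:deny}
Let $\sigma$ be a symmetric probability measure on a Euclidean space $H$, whose support generates a dense subgroup. Every continuous $g\ge0$ on $H$ with $g*\sigma=g$ is constant.
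\end{lemma}
\begin{proof}
Deny's theorem \cite{deny} states, without the symmetry assumption, that every such $g$ has the form $g(z)=\int e^{\langle\xi,z\rangle}m(d\xi)$. Here $m$ is a positive measure carried by the set of $\xi$ such that $\int e^{-\langle\xi,y\rangle}\sigma(dy)=1$. For symmetric $\sigma$ this condition reads $\int\cosh\langle\xi,y\rangle\,\sigma(dy)=1$. So $\xi$ is orthogonal to $\supp\sigma$, and $\xi=0$.
\end{proof}

\end{document}
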